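\documentclass[12pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in]}{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\GEM}{\mathrm{GEM}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\Dir}{\mathrm{Dirichlet}}
\newcommand{\umin}{u_{\min}}
\newcommand{\Ksb}{K^{\mathrm{sb}}}
\newcommand{\Kmin}{K^{\circ}}
\newcommand{\Knew}{\widetilde K}
\newcommand{\xsing}{x^{\mathrm{sing}}}

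\title{\bf Complexity bounds and non-termination for\\ slice samplers in infinite hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slice samplers for the Dirichlet process instantiate $O_{\PP}(\log n)$ unoccupied components per iteration, whatever the data.
We determine how far this guarantee extends to the beam sampler for infinite hidden Markov models.
The initial distribution and the transition rows are Dirichlet processes, possibly sticky, centered on Pitman--Yor weights with discount $\sigma$, and the hyperparameters are fixed.
For $\sigma=0$ the guarantee improves: the worst-case overhead is of order $\log\log n$, and we find the constant.
The worst-case overhead is polynomial for $0<\sigma<1/2$ and is $\exp\exp\Theta(n\log n)$ at $\sigma=1/2$.
For $\sigma>1/2$ no guarantee exists: on every dataset, each iteration runs forever with probability bounded away from zero.
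The cause is the stick-breaking order in which states are generated.
Adding $1$ to a single Beta parameter gives an exact sampler that terminates for all $\sigma<1$.
For $0<\sigma<1$ and $H$ occupied states, it instantiates $O_{\PP}(H(\log n)^{\sigma/(1-\sigma)})$ states.
From every current path, its truncation is optimal up to a constant factor, in probability, among those closed at the smallest slice level.
\end{abstract}

\section{Introduction}\label{sec:intro}

Infinite hidden Markov models describe sequential data through a latent Markov chain whose number of visited states is learned from the observations.
The standard construction draws the rows of the transition matrix from a hierarchical Dirichlet process \citep{beal2002,teh2006}.
Its variants include the sticky model for speaker diarization \citep{fox2011} and a version with Pitman--Yor weights for part-of-speech tagging \citep{vangael2009}.

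A standard exact algorithm for these models is the beam sampler \citep{vangael2008}, which builds on the slice sampler of \citet{walker2007}.
It attaches a slice variable to each transition.
It then instantiates new states until no row has residual mass above the smallest slice variable, and resamples the whole path by dynamic programming.
As with every slice sampler, the number of instantiated states is random, and it determines the cost of the iteration.

For a single Dirichlet process (DP), this cost was analyzed by \citet{fg2026}.
They show that the number of instantiated components exceeds the number of clusters by $O_{\PP}(\log n)$, uniformly over the current partition and hence over datasets.
They also show that the singleton partition attains this rate.
They propose extensions to Pitman--Yor, hierarchical, sticky and temporal models as future work.
\citet{mena2026} obtain per-iteration bounds for a single species sampling process sliced along a schedule.
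For Pitman--Yor mixtures, \citet{canale2022} use the results of \citet{arbel2019} to show that the truncation level becomes impractically large when the discount reaches $1/2$.
\citet{amini2019} give an exact slice sampler for the hierarchical DP with a fixed collection of groups.

In all these settings finitely many random measures are being truncated, so an iteration ends almost surely and only its length is in question.
A hidden Markov model is different.
Each new state reduces the residual mass of the existing rows, but it also brings a new row, which must be truncated in turn.
Only finitely many paths are compatible with the slice variables, but this does not imply that the expansion stops.

In this work, we analyze this feedback for DP rows centered on Pitman--Yor weights with discount $\sigma\in[0,1)$.
The hyperparameters are fixed, the initial state has its own row, and the emission densities and the data are arbitrary.
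For the hierarchical DP and its sticky version ($\sigma=0$), the worst-case overhead is $(1+o_{\PP}(1))\gamma\log\log n$, where $\gamma$ is the top-level concentration.
For $0<\sigma\le 1/2$, we give upper bounds from every path, and matching lower bounds from every path with at least $\log n$ states.
These are polynomial below $1/2$ and doubly exponential at $1/2$.
For $\sigma>1/2$, each iteration fails to terminate with probability at least $p>0$, where $p$ depends on neither $n$ nor the data.
The expected number of iterations that the sampler ever completes is therefore bounded by a constant.

These lower bounds cannot be avoided by a sharper stopping test.
They hold for any rule that generates states in stick-breaking order until no transition above the smallest slice level leaves the instantiated set.
They can be avoided by changing the order, which takes a change to one line of the algorithm.
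The modified sampler is exact and always terminates.
For $\sigma>0$ it matches, up to a constant factor in probability, the smallest set of states with the same closure property.
To our knowledge, neither the non-termination nor these rates have been established before.

\section{Preliminaries on infinite hidden Markov models and beam samplers}\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$.
For a finite measure $\nu$ on $\mathbb N=\{1,2,\dots\}$, let $\DP(\nu)$ be the Dirichlet process with parameter measure $\nu$.
Let $\GEM(\sigma,\gamma)$ be the law of the weights
\[
\beta_k=V_k\prod_{l<k}(1-V_l),\qquad V_k\overset{\mathrm{ind}}{\sim}\Be(1-\sigma,\gamma+k\sigma),
\]
and let $\PD(\sigma,\gamma)$ be the law of their decreasing rearrangement \citep{pitmanyor1997}.

\begin{definition}[Infinite hidden Markov model]\label{def:model}
Fix $\sigma\in[0,1)$, $\alpha,\gamma>0$ and $\kappa\ge0$. With $s_0=0$, the observations $Y_1,\dots,Y_n$ are generated by
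\begin{gather*}
\beta\sim\GEM(\sigma,\gamma),\qquad
\pi_0\mid\beta\sim\DP(\alpha\beta),\qquad
\pi_j\mid\beta\sim\DP(\alpha\beta+\kappa\delta_j)\quad(j\ge1),\\
\phi_k\overset{\mathrm{iid}}{\sim}P_0,\qquad
s_t\mid s_{t-1},\pi\sim\pi_{s_{t-1}},\qquad
Y_t\mid s_t,\phi\sim f(\cdot\mid\phi_{s_t}),
\end{gather*}
where the rows $\pi_j$ are independent given $\beta$.
\end{definition}

We assume $n\ge3$ throughout.
An iteration starts from a \emph{configuration} $x=(s,\beta^-)$.
It consists of a path $s$, whose $H$ visited states are relabelled $1,\dots,H$, and the current weights $\beta_1^-,\dots,\beta_H^-$ of these states.
Let $n_{jk}$ count the transitions from $j$ to $k$, and put
\[
n_j=\sum_k n_{jk},\qquad \nu_j(k)=\alpha\beta_k+\kappa\ind(j=k)+n_{jk}.
\]
Thus $n_0=1$, and $n_j=0$ for $j>H$.
We write $\PP_x$ for the law of one iteration from $x$, and $\xsing$ for any configuration with $H=n$.

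\begin{algorithm}[htb]
\caption{One iteration of the beam sampler}\label{alg:beam}
\begin{algorithmic}[1]
\REQUIRE Configuration $x=(s,\beta^-)$ with $H$ occupied states
\STATE For $k\in[H]$, $m_k\gets\sum_{j=0}^H\sum_{i=0}^{n_{jk}-1}\xi_{jki}$, with $\xi_{jki}\sim\mathrm{Bernoulli}\Bigl(\frac{\alpha\beta_k^-}{\alpha\beta_k^-+\kappa\ind(j=k)+i}\Bigr)$
\STATE $(\beta_1,\dots,\beta_H,b)\sim\Dir(m_1-\sigma,\dots,m_H-\sigma,\gamma+H\sigma)$
\STATE For $0\le j\le H$, $(\pi_{j1},\dots,\pi_{jH},R_j)\sim\Dir(\nu_j(1),\dots,\nu_j(H),\alpha b)$
\STATE Sample $\phi_1,\dots,\phi_H$ from their full conditionals
\STATE For $t\in[n]$, $u_t\gets U_t\pi_{s_{t-1}s_t}$, with $U_t\sim\mathrm{Uniform}(0,1)$; \ $\umin\gets\min_tu_t$; \ $K\gets H$
\WHILE{$\max_{0\le j\le K}R_j>\umin$}
\STATE $K\gets K+1$; \ $\phi_K\sim P_0$; \ $V_K\sim\Be(1-\sigma,\gamma+K\sigma)$; \ $\beta_K\gets V_Kb$; \ $b\gets b-\beta_K$
\STATE For $0\le j<K$, $W_j\sim\Be(\alpha\beta_K,\alpha b)$
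\STATE For $0\le j<K$, $\pi_{jK}\gets W_jR_j$; \ $R_j\gets R_j-\pi_{jK}$
\STATE $(\pi_{K1},\dots,\pi_{KK},R_K)\sim\Dir(\nu_K(1),\dots,\nu_K(K),\alpha b)$
\ENDWHILE
\STATE Sample $s'\in[K]^n$ from \eqref{eq:path} by forward filtering and backward sampling
\STATE Relabel the states of $s'$ by first appearance; return $s'$ and their weights
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:beam} is the beam sampler, with the stopping rule of \citet{walker2007} applied to every instantiated row.
Lines 1--2 are the usual auxiliary-variable update of $\beta$ \citep{teh2006,fox2011}.
With the rows integrated out, the path has likelihood proportional to $\prod_{j,k}\prod_{i<n_{jk}}(\alpha\beta_k+\kappa\ind(j=k)+i)$.
The variables $\xi_{jki}$ reduce this to $\prod_k\beta_k^{m_k}$, and Corollary 20 of \citet{pitman1996} then gives line 2.

It is convenient to draw all the infinitely many variables in advance.
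Continue the stick-breaking of $\beta$ for all $k>H$, and draw independent rows $\pi_j\sim\DP(\nu_j)$, $j\ge0$, given $\beta$.
Draw all the remaining atoms from $P_0$.
The \emph{ideal iteration} samples the new path $s'\in\mathbb N^n$ from its full conditional
\begin{equation}\label{eq:path}
p(s'\mid\pi,\phi,u,Y)\propto\prod_{t=1}^n\ind(\pi_{s'_{t-1}s'_t}>u_t)\,f(Y_t\mid\phi_{s'_t}),
\end{equation}
and so leaves the posterior invariant.
Algorithm~\ref{alg:beam} reveals this array in the order $H+1,H+2,\dots$.
With $b_k=\sum_{l>k}\beta_l$ and $R_{jk}=\sum_{l>k}\pi_{jl}$, it stops at
\begin{equation}\label{eq:K}
K=\min\Bigl\{k\ge H:\max_{0\le j\le k}R_{jk}\le\umin\Bigr\},\qquad\min\emptyset=\infty.
\end{equation}
It stores order $K^2$ transition probabilities, and line 12 takes $O(nK^2)$ operations.
The purpose of the loop is to find a set with the following property.

\begin{definition}[Closed set]\label{def:closed}
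A set of states $S\supseteq[H]$ is \emph{closed} if $\pi_{jk}\le\umin$ for all $j\in S\cup\{0\}$ and $k\notin S$.
\end{definition}

The law \eqref{eq:path} is supported on the paths within any closed set.
Intersections of closed sets are closed, so there is a smallest one; we denote its size by $\Kmin$.
We also let $\Ksb$ be the least $k\ge H$ for which $[k]$ is closed.
Then
\[
H\le\Kmin\le\Ksb\le K.
\]
A lower bound on $\Ksb$ applies to every rule that returns a closed set by following the stick-breaking order.
A lower bound on $\Kmin$ applies to every rule that returns a closed set.
Constants below depend only on $(\sigma,\alpha,\gamma,\kappa)$, and on $\delta$ when they are introduced after $\delta$.
Proofs are collected in Appendix~\ref{app:proofs}.

\section{High-probability bounds for beam sampler complexity}\label{sec:bounds}

Given $x$, the law of $K$ does not involve the data.
As in \citet{fg2026}, a statement that is uniform in $x$ thus holds at every iteration on every dataset.
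We begin with the hierarchical DP.

\begin{theorem}[Doubly logarithmic overhead for the hierarchical DP]\label{thm:hdp}
Let $\sigma=0$. There is a constant $C$ such that, for all $n$, $x$ and $\delta\in(0,1)$,
\[
\PP_x\bigl(K-H\le C\{1+\log\log n+\log(1/\delta)\}\bigr)\ge1-\delta.
\]
Moreover, for every $\varepsilon\in(0,1)$, as $n\to\infty$,
\begin{gather*}
\sup_x\PP_x\bigl(K-H>(1+\varepsilon)\gamma\log\log n\bigr)\to0,\\
\PP_{\xsing}\bigl(\Kmin-H\ge(1-\varepsilon)\gamma\log\log n\bigr)\to1.
\end{gather*}
\end{theorem}

The hierarchy therefore lowers the worst-case overhead from $\log n$ to $\log\log n$.
No rule that returns a closed set can improve the leading constant.

Intuitively, a new row has about $\alpha\log n$ sticks above the slice level, and each falls beyond label $k$ with probability $b_k$.
About $\alpha kb_k\log n$ sticks then prevent the loop from stopping at $k$.
For $\sigma=0$, $b_k$ decays geometrically.
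For $\sigma>0$ it decays like $k^{-(1-\sigma)/\sigma}$, so $kb_k$ diverges when $\sigma>1/2$.
This leads to our main result.

\begin{theorem}[Non-termination]\label{thm:halt}
If $\sigma\le1/2$, then $\PP_x(K<\infty)=1$ for all $n$ and $x$.
If $\sigma>1/2$, there is a constant $p>0$ such that
\[
\PP_x(K=\infty)\ge\PP_x(\Ksb=\infty)\ge p\qquad\text{for all $n$ and $x$}.
\]
In that case, for every dataset and initialization, the beam sampler completes $T$ iterations with probability at most $(1-p)^T$.
\end{theorem}

To describe the size of $K$, we summarize a configuration through
\[
m=\sum_{k\le H}m_k,\qquad\bar m=\EE_x[m],\qquad\mu=\frac{H\log n}{\bar m},\qquad\lambda=H\mu.
\]
Lemma~\ref{lem:counts} shows that $\mu\le\log n$ and $c\min(H,\log n)\le\lambda\le H\log n$.
At $\xsing$ we have $m=n$, so that $\mu=\log n$ and $\lambda=n\log n$.

\begin{theorem}[Sharp rates for positive discount]\label{thm:rates}
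Let $\sigma\in(0,1)$ and $\delta\in(0,1)$.
There are constants $c,C,n_0>0$ such that each bound below holds with $\PP_x$-probability at least $1-\delta$.
The bounds on $K$ hold for all $n$ and $x$.
The bounds on $\Ksb$ hold for all $n\ge n_0$ and all $x$ with $H\ge\log n$.
\begin{enumerate}
\item[(i)] If $\sigma<1/2$, then $\Ksb\ge cH\lambda^{\sigma/(1-2\sigma)}$ and $K\le CH\lambda^{\sigma/(1-2\sigma)}$.
\item[(ii)] If $\sigma=1/2$, then $\Ksb\ge\exp(e^{c\lambda})$ and $K\le\exp(e^{C\lambda})$.
\item[(iii)] If $\sigma>1/2$, then $\Ksb=\infty$.
\end{enumerate}
\end{theorem}

These rates are largest at $\xsing$, which gives the first row of Table~\ref{tab:rates}.
The loss is not confined to that configuration.
At $\sigma=1/2$ and for large $n$, every path with at least $\log n$ states requires $\exp(n^{c})$ instantiated states with probability at least $1-\delta$.

The stopping time \eqref{eq:K} is the first time that a running maximum of conditionally independent variables is at most its index.
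Questions of this kind arise for the growth of partial maxima \citep{klass1984} and for rumor processes on the integers \citep{junior2011}.
We do not use results from these works, because we need bounds that are uniform over configurations.

\section{Comparison with a size-biased expansion}\label{sec:repair}

Algorithm~\ref{alg:beam} chooses the next state without looking at the rows.
To reach a state that carries a large part of one row, it must first instantiate every state with a smaller label, together with its row.
We instead draw the next state from the residual part of a row that fails the stopping test.
By conjugacy, this amounts to the following change.

\begin{algorithm}[htb]
\caption{One iteration of the size-biased beam sampler}\label{alg:new}
Run Algorithm~\ref{alg:beam} with line 8 replaced by
\[
J\gets\operatorname*{arg\,max}_{0\le j<K}R_j;\qquad
\text{for }0\le j<K,\quad W_j\sim\Be\bigl(\alpha\beta_K+\ind(j=J),\ \alpha b\bigr).
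\]
\end{algorithm}

Revealing an atom only when a draw hits it is a known device for a single random measure.
It rests on the size-biased sampling theory of \citet{perman1992}, and \citet{bloemreddy2017} use it to simulate Pitman--Yor samples lazily.
Here the draws are auxiliary, and serve only to find a closed set.
Let $\Knew$ be the number of states instantiated by Algorithm~\ref{alg:new}.

\begin{proposition}[Exactness and termination]\label{prop:exact}
For all $\sigma\in[0,1)$, $n$ and $x$, the variable $\Knew$ is almost surely finite and is stochastically no larger than $K$.
Algorithm~\ref{alg:new} can be coupled with the ideal iteration so that it reveals a closed set of size $\Knew$ and returns the same configuration.
\end{proposition}

No acceptance step is needed.
For $\sigma\le1/2$, the two algorithms have the same Markov kernel, and hence the same mixing behavior.
For $\sigma=0$, the upper bounds of Theorem~\ref{thm:hdp} also hold for $\Knew$.
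For positive discount, we determine the order of $\Knew$ from every configuration.

\begin{theorem}[Optimality of the size-biased expansion]\label{thm:opt}
Let $\sigma\in(0,1)$ and $\delta\in(0,1)$.
There are constants $c,C>0$ such that, for all $n$ and $x$, in the coupling of Proposition~\ref{prop:exact},
\[
\PP_x\Bigl(cH(1+\mu)^{\sigma/(1-\sigma)}\le\Kmin\le\Knew\le CH(1+\mu)^{\sigma/(1-\sigma)}\Bigr)\ge1-\delta.
\]
In particular, $\Knew=O_{\PP}(\Kmin)$ and $\Knew=O_{\PP}(H(\log n)^{\sigma/(1-\sigma)})$, uniformly in $n$ and $x$.
\end{theorem}

\begin{table}[htb]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{l|c|c|c|c}
\toprule
&$\sigma=0$&$0<\sigma<1/2$&$\sigma=1/2$&$1/2<\sigma<1$\\
\midrule
Algorithm~\ref{alg:beam}&$\gamma\log\log n$&$n^{\frac{1-\sigma}{1-2\sigma}}(\log n)^{\frac{\sigma}{1-2\sigma}}$&$\exp\exp\Theta(n\log n)$&$\infty$\\[1ex]
Algorithm~\ref{alg:new}&$\gamma\log\log n$&$n(\log n)^{\frac{\sigma}{1-\sigma}}$&$n\log n$&$n(\log n)^{\frac{\sigma}{1-\sigma}}$\\[1ex]
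Smallest closed set&$\gamma\log\log n$&$n(\log n)^{\frac{\sigma}{1-\sigma}}$&$n\log n$&$n(\log n)^{\frac{\sigma}{1-\sigma}}$\\
\bottomrule
\end{tabular}}
\caption{Worst-case order, in probability, of the number of unoccupied states in the truncation. Every entry is attained at $\xsing$. In the first column the constant is exact.}
\label{tab:rates}
\end{table}

Table~\ref{tab:rates} compares the two expansions.
The difference is large well before the threshold.
At $\sigma=0.4$, for example, the worst-case number of states falls from $n^3(\log n)^2$ to $n(\log n)^{2/3}$.

\section{Conclusion}\label{sec:conclusion}

The data-uniform guarantee of \citet{fg2026} extends to hidden Markov models built on the hierarchical DP, with a smaller overhead.
With Pitman--Yor weights at the top level, the stick-breaking expansion admits such a guarantee if and only if $\sigma\le1/2$.
Beyond that point it does not define a Markov chain at all.
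The size-biased expansion implements the intended chain for every discount, with a number of states within a polylogarithmic factor of the number occupied.

Our results concern the cost of an iteration, and not the number of iterations needed to mix.
The lower bounds apply to closed sets, which depend on the slice variables only through $\umin$.
An expansion that uses each $u_t$ during forward filtering may need fewer states.
Its complexity, and the case of Pitman--Yor rows, are not treated here.

\appendix
\section{Proofs}\label{app:proofs}

We drop the subscript $x$. Unnumbered constants $c,C$ may change from line to line. Put
\[
L=\log(1/\umin),\qquad U_*=\min_{t\le n}U_t,\qquad\widehat R_{jk}=\max_{l>k}\pi_{jl},\qquad\omega_j=\nu_j(\mathbb N).
\]
Then $\alpha\le\omega_j\le\alpha+\kappa+n_j$ and $\umin\le U_*$.
The variable $U_*\sim\Be(1,n)$ is independent of $(\beta,\pi)$.
For $\sigma>0$ we write $a=(1-\sigma)/\sigma$.

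We use the following standard facts.
The law $\Be(p,q)$ is stochastically increasing in $p$ and decreasing in $q$.
If $G\sim\DP(\nu)$, its normalized restriction to a set $S$ is $\DP(\nu|_S)$, and is independent of $G(S)$ and of the restriction of $G$ to $S^c$ (neutrality).
If $\nu$ has mass $\omega$, then $G=\sum_iw_i\delta_{z_i}$, with $w\sim\GEM(0,\omega)$ independent of the iid labels $z_i\sim\nu/\omega$ \citep{sethuraman1994}.

\subsection{Technical lemmas}

\begin{lemma}\label{lem:row}
There are constants $c_0>0$ and $C_0\ge1$ such that, for $k\ge H$, $0\le j\le k$ and $v\in(0,1)$,
\begin{align}
\PP(R_{jk}>v\mid\beta)&\le b_k\{1+\alpha\log(1/v)\},\label{eq:rowup}\\
\PP(\widehat R_{jk}\le v\mid\beta)&\le\{C_0(n_j+1)v\}^{c_0b_k}.\label{eq:rowlow}
\end{align}
\end{lemma}

\begin{proof}
Write $\omega=\omega_j$ and $\epsilon=\alpha b_k$. Then $\epsilon$ is the $\nu_j$-mass of $\{l>k\}$, and $\epsilon<\alpha\le\omega$.
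In the stick-breaking representation of $\pi_j$, the number of sticks needed to leave mass at most $v$ is $1+\mathrm{Poisson}(\omega\log(1/v))$ \citep{muliere1998}.
If $R_{jk}>v$, one of these sticks has a label above $k$.
The expected number of such sticks is $\{1+\omega\log(1/v)\}\epsilon/\omega$, which gives \eqref{eq:rowup}.

Next, $R_{jk}\sim\Be(\epsilon,\omega-\epsilon)$ dominates $\Be(\epsilon,\omega+1-\epsilon)$. Hence, for $y>0$,
\begin{equation}\label{eq:betasmall}
\PP(R_{jk}\le y\mid\beta)\le\frac{\Gamma(\omega+1)}{\Gamma(\omega+1-\epsilon)\Gamma(1+\epsilon)}\,y^\epsilon\le\{2(\omega+1)y\}^\epsilon.
\end{equation}
The last step uses $\psi(z)\le\log z$ for the digamma function $\psi$.
It also uses $\Gamma(1+\epsilon)\ge2^{-\epsilon}$, which follows from the convexity of $\log\Gamma$ and $\psi(1)>-\log2$.

By neutrality and stick-breaking, $\widehat R_{jk}\ge R_{jk}W$, with $W\sim\Be(1,\epsilon)$ independent of $R_{jk}$.
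Let $\epsilon'=\epsilon/(2+2\alpha)\le1/2$.
Since $\min(1,z^\epsilon)\le z^{\epsilon'}$, \eqref{eq:betasmall} and Jensen's inequality give
\[
\PP(\widehat R_{jk}\le v\mid\beta)\le\{2(\omega+1)v\}^{\epsilon'}\EE[W^{-\epsilon'}]\le\bigl\{2(\omega+1)v\,(\EE[W^{-1/2}])^2\bigr\}^{\epsilon'}.
\]
As $W$ dominates $\Be(1,\alpha)$, we have $\EE[W^{-1/2}]\le C$.
Finally, $\omega+1\le(\alpha+\kappa+1)(n_j+1)$.
\end{proof}

\begin{lemma}\label{lem:counts}
For all $n$, $x$ and $\ell>0$,
\[
H\le m,\qquad\bar m\le CH(H+\log n),\qquad\PP(L>\ell)\le Cn^2e^{-\ell/2}.
\]
Consequently $\mu\le\log n$, and $\lambda\ge c\min(H,\log n)\ge c\max(1,\log H)$.
\end{lemma}

\begin{proof}
The first visit to $k$ comes from some $j\ne k$, and then $\xi_{jk0}=1$. Thus $m_k\ge1$.
Each of the $(H+1)H$ pairs $(j,k)$ contributes at most $1+\alpha\beta_k^-(1+\log n)$ to $\bar m$.
Since $\sum_k\beta_k^-\le1$, we get $\bar m\le(H+1)\{H+\alpha(1+\log n)\}$.

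Given $\beta$, the entry $\pi_{s_{t-1}s_t}$ dominates $\Be(1,n+\alpha+\kappa)$. Therefore
\[
\PP(u_t<y)\le\PP(U_t<\sqrt y)+\PP(\pi_{s_{t-1}s_t}<\sqrt y)\le(1+n+\alpha+\kappa)\sqrt y.
\]
Take $y=e^{-\ell}$ and sum over $t$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\sigma>0$. For each $\delta\in(0,1)$ there is $A\ge1$ such that, for all $n$ and $x$, the event
\[
B_A=\Bigl\{\frac1A\,\frac H{\bar m}\Bigl(\frac Hk\Bigr)^a\le b_k\le A\,\frac H{\bar m}\Bigl(\frac Hk\Bigr)^a\ \text{ for all }k\ge H\Bigr\}
\]
has probability at least $1-\delta$.
Moreover, $q_k=b_k^{-2}\sum_{l>k}\beta_l^2$ satisfies $\EE[q_k]\le a/k$ for $k\ge H$.
\end{lemma}

\begin{proof}
The variables $X_l=-\log(1-V_l)$, $l>H$, are independent, with
\begin{align*}
\EE[X_l]&=\psi(\gamma+l\sigma+1-\sigma)-\psi(\gamma+l\sigma)=a/l+O(l^{-2}),\\
\mathrm{Var}(X_l)&=\psi'(\gamma+l\sigma)-\psi'(\gamma+l\sigma+1-\sigma)=O(l^{-2}).
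\end{align*}
By Kolmogorov's maximal inequality, $\sup_{k\ge H}|\log(b_k/b_H)+a\log(k/H)|$ is tight, uniformly in $H$.
It remains to show that $\bar mb_H/H$ and its reciprocal are uniformly tight.

Given $m$, we have $b_H\sim\Be(\gamma+H\sigma,m-H\sigma)$.
Since $m-1$ is a sum of independent Bernoulli variables,
\[
\EE[1/m]=\int_0^1\EE[z^{m-1}]\,dz\le\int_0^1e^{-(\bar m-1)(1-z)}\,dz\le2/\bar m.
\]
Thus $\EE[b_H]\le2(\gamma+\sigma)H/\bar m$.
For the reciprocal, write $b_H=G/G'$, where $G\sim\Ga(\gamma+H\sigma)$ and $G'\mid m\sim\Ga(\gamma+m)$.
Then $\EE[G'/\bar m]\le1+\gamma$, and $H/G$ is tight over $H\ge1$ by the law of large numbers.

Finally, $(\beta_l/b_k)_{l>k}\sim\GEM(\sigma,\gamma+k\sigma)$.
The probability that two draws from these weights coincide is $\EE[q_k]=(1-\sigma)/(1+\gamma+k\sigma)\le a/k$.
\end{proof}

We record two consequences.
If $K>k$ and $L\le\ell$, then $R_{jk}>e^{-\ell}$ for some $j\le k$. By \eqref{eq:rowup},
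\begin{equation}\label{eq:union}
\PP(K>k,\ L\le\ell\mid\beta)\le(k+1)\,b_k\,(1+\alpha\ell),\qquad k\ge H.
\end{equation}
Next, let $\sigma>0$ and $\delta\in(0,1)$.
By Lemmas~\ref{lem:counts} and~\ref{lem:tail}, we can choose $\ell=C\log n$ and $A$ with $\PP(B_A\cap\{L\le\ell\})\ge1-\delta/2$.
For a constant $C_1$, on $B_A$,
\begin{equation}\label{eq:good}
b_k(1+\alpha\ell)\le C_1\mu\,(H/k)^a\qquad\text{for all }k\ge H.
\end{equation}

The next lemma handles the critical case, in which \eqref{eq:union} does not tend to zero.

\begin{lemma}\label{lem:critical}
Fix $\beta$, $v\in(0,1)$ and $\theta\ge\max(1,\log H)$.
Suppose that $\PP(R_{jk}>v\mid\beta)\le\theta/k$ for all $k\ge H$ and $j\le k$.
Then, with conditional probability at least $1-4\theta e^{-2\theta}-\exp(-e^\theta)$, some $k\in[H,\exp(e^{6\theta})]$ satisfies $\max_{j\le k}R_{jk}\le v$.
\end{lemma}

\begin{proof}
Let $I=\lceil e^{3\theta}\rceil$, $M=\lceil e^{5\theta}\rceil$ and $h_i=HM^i$. For $i\in[I]$, define
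\[
F_i=\Bigl\{\max_{j\le h_{i-1}}R_{jh_i}>v\Bigr\},\qquad
G_i=\Bigl\{\max_{h_{i-1}<j\le h_i}R_{jh_i}\le v\Bigr\}.
\]
Each $F_i$ has probability at most $(h_{i-1}+1)\theta/h_i\le2\theta/M$, so their union has probability at most $4\theta e^{-2\theta}$.
The events $G_i$ involve disjoint sets of rows and are thus independent.
Since $h_i\ge2\theta$, each has probability at least $(1-\theta/h_i)^{h_i}\ge e^{-2\theta}$.
They all fail with probability at most $\exp(-Ie^{-2\theta})\le\exp(-e^\theta)$.

If $G_i$ occurs and $F_i$ does not, we take $k=h_i$.
It lies in the stated range because $\log h_I\le\theta+12\theta e^{3\theta}\le e^{6\theta}$.
\end{proof}

The last lemma is the source of all the lower bounds on $\Ksb$.

\begin{lemma}\label{lem:blocks}
For $i\ge0$, let $k_i=2^iH$ and $E_i=\{\max_{j\le k_i}\widehat R_{jk_{i+1}}>U_*\}$. Put $Z=2C_0nU_*$.
On $E_0\cap\dots\cap E_I$ we have $\Ksb>k_{I+1}$. Moreover,
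\[
\PP(E_i^c\mid\beta,U_*)\le\exp(-c_0b_{k_{i+1}}\Lambda_i),\qquad
\Lambda_i=H\log\frac HZ+(k_i-H+1)\log\frac nZ.
\]
\end{lemma}

\begin{proof}
On $E_i$ there are $j\le k_i$ and $l>k_{i+1}$ with $\pi_{jl}>U_*\ge\umin$.
So $[k]$ is not closed for any $k\in[k_i,k_{i+1}]$, which proves the first claim.

The rows are conditionally independent. By \eqref{eq:rowlow}, the second claim therefore holds with $\Lambda_i$ replaced by
\[
\sum_{j=0}^{k_i}\log\frac{2n}{Z(n_j+1)}.
\]
The $k_i-H+1$ rows with $j\notin[H]$ have $n_j\le1$, so each contributes at least $\log(n/Z)$.
For the other rows, $\sum_{j=1}^H(n_j+1)\le2n$.
By Jensen's inequality, they contribute at least $H\log(H/Z)$ in total.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hdp}}

For $\sigma=0$ we have $b_{H+r}=b_He^{-T_r/\gamma}$, where $T_r$ is a sum of $r$ standard exponential variables, independent of $b_H$.
Also $\EE[b_H]\le\gamma/H$, because $m\ge H$. By \eqref{eq:union},
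\begin{equation}\label{eq:hdp}
\PP(K>H+r,\ L\le\ell\mid T_r)\le\gamma(r+2)(1+\alpha\ell)e^{-T_r/\gamma}.
\end{equation}
Let $q=\gamma/(1+\gamma)$.
The right-hand side has expectation $\gamma(r+2)(1+\alpha\ell)q^r\le C(1+\alpha\ell)q^{r/2}$.
By Lemma~\ref{lem:counts}, the choice $\ell=4\log n+2\log(C/\delta)$ gives $\PP(L>\ell)\le\delta/2$.
The first claim follows by taking $r$ to be a large multiple of $1+\log\log n+\log(1/\delta)$.

For the second claim, take $\ell=6\log n$ and $r=\lfloor(1+\varepsilon)\gamma\log\log n\rfloor$.
Then $\PP(L>\ell)\le C/n$.
With probability tending to one, $T_r\ge(1+\varepsilon/2)\gamma\log\log n$.
On this event, the right-hand side of \eqref{eq:hdp} is $O(r(\log n)^{-\varepsilon/2})=o(1)$, uniformly in $x$.

For the third claim, let $x=\xsing$. Then $b_n\sim\Be(\gamma,n)$, and the rows $j\in[n-1]$ have $\omega_j=\omega:=\alpha+\kappa+1$.
Write these rows as $\pi_j=\sum_iw_{ji}\delta_{z_{ji}}$, where the $w_j$ are iid $\GEM(0,\omega)$ and independent of $(\beta,z)$.
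Call a stick \emph{large} if $w_{ji}>n^{-1/2}$.
Almost surely, $i^{-1}\log w_{ji}\to-1/\omega$.
So the first $\lfloor(\omega/4)\log n\rfloor$ sticks of a given row are all large with probability tending to one.
By Markov's inequality for the number of rows where this fails, there are at least $cn\log n$ large sticks with probability tending to one.

Given $w$ and $\beta$, the large sticks have labels above $n$ independently, each with probability $\alpha b_n/\omega$.
Also $nb_n$ converges in law to $\Ga(\gamma)$.
Hence, with probability tending to one, at least $N=\lceil(\log n)^{1-\varepsilon/2}\rceil$ large sticks have labels above $n$.

These labels are an iid sample from $(\beta_l/b_n)_{l>n}\sim\GEM(0,\gamma)$.
This sequence is independent of $w$, of $b_n$, and of which sticks have labels above $n$.
A sample of size $N$ from it contains $(1+o_{\PP}(1))\gamma\log N$ distinct values \citep{korwar1973}.
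When $\umin<n^{-1/2}$, each of these values belongs to every closed set.
Since $\PP(\umin\ge n^{-1/2})\le e^{-\sqrt n}$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:halt}}

Let $\sigma\le1/2$. Then $\sup_{k\ge H}kb_k<\infty$ almost surely.
This follows from Lemma~\ref{lem:tail} if $\sigma>0$, and from the law of large numbers if $\sigma=0$.
Fix such a $\beta$ and fix $v\in(0,1)$.
By \eqref{eq:rowup}, Lemma~\ref{lem:critical} applies for all large $\theta$.
Letting $\theta\to\infty$, almost surely some $k\ge H$ has $\max_{j\le k}R_{jk}\le v$.
This holds simultaneously for $v=1/2,1/3,\dots$. Since $\umin>0$, we get $K<\infty$.

Let $\sigma>1/2$, so that $a<1$.
Choose $A$ with $\PP(B_A)\ge1/2$ for all $n$ and $x$, and put $\Omega=B_A\cap\{Z\le1/e\}$.
With $\eta=1/(2eC_0)$, the independence of $U_*$ and $\beta$ gives
\[
\PP(\Omega)\ge\tfrac12\{1-(1-\eta/n)^n\}\ge\tfrac12(1-e^{-\eta}).
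\]
Since $k_i-H+1\ge2^i$, on $\Omega$ we have
\[
\Lambda_i\ge H+(k_i-H+1)(1+\log n)\ge2^i(H+\log n).
\]
By Lemma~\ref{lem:counts}, on $\Omega$ we also have $b_{k_{i+1}}\ge c\,2^{-ia}/(H+\log n)$.
The factor $H+\log n$ cancels in Lemma~\ref{lem:blocks}. So there is $c_1>0$, free of $n$ and $x$, such that on $\Omega$
\[
\PP(E_i^c\mid\beta,U_*)\le\exp(-c_12^{i(1-a)}),\qquad i\ge0.
\]

Given $(\beta,U_*)$, the variables $D_j=\min\{k:\widehat R_{jk}\le U_*\}$ are independent.
Each event $E_i=\{\max_{j\le k_i}D_j>k_{i+1}\}$ is increasing in them.
Increasing events of independent variables are positively correlated \citep{harris1960}.
Applying this to finitely many $E_i$ and passing to the limit,
\[
\PP(\Ksb=\infty)\ge\PP\Bigl(\bigcap_{i\ge0}E_i\Bigr)\ge\frac{1-e^{-\eta}}2\prod_{i\ge0}\bigl\{1-\exp(-c_12^{i(1-a)})\bigr\}=:p.
\]
The product is positive because $a<1$.
The bound holds for every configuration, so the last claim follows by conditioning on the previous iterations. \qed

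\subsection{Proof of Theorem~\ref{thm:rates}}

\emph{Upper bounds.}
Choose $\ell$ and $A$ as in \eqref{eq:good}.
If $\sigma<1/2$, then $a>1$ and $1/(a-1)=\sigma/(1-2\sigma)$.
On $B_A$, the right-hand side of \eqref{eq:union} is at most $2C_1\lambda(H/k)^{a-1}$.
Take $k=\lceil CH\lambda^{1/(a-1)}\rceil$ with $C$ large.
Then $k\ge H$, because $\lambda\ge c$, and the bound is at most $\delta/2$.

If $\sigma=1/2$, then $a=1$.
On $B_A$, \eqref{eq:rowup} and \eqref{eq:good} give $\PP(R_{jk}>e^{-\ell}\mid\beta)\le C_1\lambda/k$.
Since $\lambda\ge c\max(1,\log H)$, Lemma~\ref{lem:critical} applies with $v=e^{-\ell}$ and $\theta=C\lambda$ for large $C$.
Its error is at most $\delta/2$ for large $C$.
On $\{L\le\ell\}$, the level $k$ that it provides is an upper bound on $K$.

\medskip\noindent
\emph{Lower bounds.}
Let $H\ge\log n$. Then $\bar m\le CH^2$ and $\lambda\ge c\log n$.
Choose $A$ with $\PP(B_A)\ge1-\delta/4$.
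Since $\EE[Z]\le2C_0$, we have $\PP(Z>\sqrt H)\to0$ as $n\to\infty$, uniformly over these configurations.
On $B_A\cap\{Z\le\sqrt H\}$,
\[
b_{k_{i+1}}\ge c\,2^{-ia}\frac H{\bar m},\qquad
\Lambda_0\ge\frac12H\log H,\qquad
\Lambda_i\ge\frac14\,2^iH\log n\quad(i\ge1).
\]
By Lemma~\ref{lem:blocks}, on this event $E_0$ fails with conditional probability at most $H^{-c}$.
For $i\ge1$, $E_i$ fails with conditional probability at most $\exp(-c_2\lambda2^{i(1-a)})$, for a constant $c_2>0$.
Hence, for large $n$ and all $I\ge0$,
\begin{equation}\label{eq:lower}
\PP(\Ksb\le2^{I+1}H)\le\frac\delta2+\sum_{i=1}^I\exp(-c_2\lambda2^{i(1-a)}).
\end{equation}

If $a>1$, let $I$ be the largest integer with $2^{I(a-1)}\le\eta\lambda$, where $\eta>0$ is fixed. It is nonnegative for large $n$.
The sum in \eqref{eq:lower} is at most $\sum_{l\ge0}\exp(-c_22^{l(a-1)}/\eta)$, which is below $\delta/2$ for small $\eta$.
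Since $2^{I+1}>(\eta\lambda)^{1/(a-1)}$, this proves (i).

If $a=1$, take $I=\lfloor e^{c_2\lambda/2}\rfloor$.
The sum is at most $e^{-c_2\lambda/2}\to0$, and $2^{I+1}\ge\exp(e^{c_2\lambda/3})$ for large $n$. This proves (ii).

If $a<1$, let $I\to\infty$.
The series converges, and it tends to zero as $\lambda\to\infty$. This proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

In Algorithm~\ref{alg:new}, the $V_k$ are drawn independently of all earlier variables, so we may draw them in advance.
Let $b_k$ be the value of $b$ when $k$ states have been instantiated.
The pair $((b_k)_{k\ge H},L)$ has the same law as in Algorithm~\ref{alg:beam}.
Let $\mathcal G$ be generated by lines 1--5 and by all the $V_k$.
We first prove a drift bound.

\begin{lemma}\label{lem:drift}
Let $k_*=\min\{k\ge H:b_k(1+\alpha L)\le1/4\}$. Then $\EE[\Knew\mid\mathcal G]\le6k_*$.
\end{lemma}

\begin{proof}
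Condition on $\mathcal G$. Put $\epsilon=\alpha b_{k_*}$ and
\[
\varphi(R)=\ind(R>\umin)\{1+\epsilon\log(R/\umin)\},\qquad R\in(0,1].
\]
This function is nondecreasing and is at most $1+\epsilon L\le5/4$.
Let $\Phi_k=\sum_{j=0}^k\varphi(R_j)$, evaluated when $k$ states have been instantiated.
Suppose that $k\ge k_*$ and that the loop continues, so that $R_J>\umin$.

The residual of row $J$ is multiplied by a $\Be(\alpha b_{k+1},\alpha\beta_{k+1}+1)$ variable.
This is dominated by $\Be(\epsilon,1)$, the law of $e^{-X/\epsilon}$ for a standard exponential $X$.
With $z=\epsilon\log(R_J/\umin)$, the new value of $\varphi(R_J)$ thus has mean at most
\[
\int_0^z(1+z-y)e^{-y}\,dy=z=\varphi(R_J)-1.
\]
The residuals of the other existing rows do not increase.
The residual of the new row has the same law as in Algorithm~\ref{alg:beam}.
By \eqref{eq:rowup}, it exceeds $\umin$ with probability at most $b_{k+1}(1+\alpha L)\le1/4$.
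It therefore adds at most $5/16$ in mean.

So $\Phi$ has conditional drift at most $-1/2$ from time $k_*$ until the loop stops.
If the loop reaches $k_*$, then $\Phi_{k_*}\le\frac54(k_*+1)$.
As $\Phi\ge0$, optional stopping gives $\EE[(\Knew-k_*)_+\mid\mathcal G]\le\frac52(k_*+1)\le5k_*$.
\end{proof}

\noindent\emph{Termination and domination.}
Since $b_k\to0$ almost surely, $k_*$ is finite, and hence so is $\Knew$.
Now run both algorithms with the same lines 1--5, the same $V_k$ and the same draws in line 10.
Generate the $W_j$ by applying their quantile functions to common uniform variables.
Each $W_j$ is then at least as large in Algorithm~\ref{alg:new}, so each residual is at most as large.
In this coupling $\Knew\le K$.

\medskip\noindent
\emph{Exactness.}
We use a different coupling, based on the following deletion property \citep{perman1992,pitmanyor1997}.
Let $\tilde\beta\sim\PD(\sigma,\vartheta)$ and $\tau\mid\tilde\beta\sim\tilde\beta$.
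Then $V=\tilde\beta_\tau$ is $\Be(1-\sigma,\vartheta+\sigma)$.
The other weights, divided by $1-V$, form a $\PD(\sigma,\vartheta+\sigma)$ sequence independent of $V$.

We reveal the ideal array one state at a time, starting from $S=[H]$.
When $|S|=k$, let $\mathcal F_k$ be generated by the slice variables and by $\beta_l,\phi_l,\pi_{jl}$ for $l\in S$ and $j\in S\cup\{0\}$.
Here the states in $S$ are named by their order of discovery, so their stick-breaking labels are not part of $\mathcal F_k$.
List the states outside $S$ by decreasing weight.
Let $b$ be their total weight and $\tilde\beta$ their normalized weights.
For $j\in S\cup\{0\}$, let $R_j=\pi_j(S^c)$, and let $\tilde\pi_j$ be the normalized restriction of $\pi_j$ to $S^c$.

If $\max_jR_j\le\umin$, we stop.
Otherwise we let $J$ be the maximizing row, which is $\mathcal F_k$-measurable, draw $\tau\sim\tilde\pi_J$, and add $\tau$ to $S$.
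We claim that the following hold at every stage.
\begin{enumerate}
\item[(a)] Given $\mathcal F_k$, $\tilde\beta\sim\PD(\sigma,\gamma+k\sigma)$.
\item[(b)] Given $\mathcal F_k$ and $\tilde\beta$, the following variables are independent: $\tilde\pi_j\sim\DP(\alpha b\tilde\beta)$ for $j\in S\cup\{0\}$, and $\pi_j\sim\DP(\alpha\beta+\kappa\delta_j)$ and $\phi_j\sim P_0$ for the states $j\notin S$.
\end{enumerate}
For $k=H$, these follow from neutrality, since the slice variables depend on the array only through entries in the columns $[H]$.

Assume (a) and (b) at stage $k$.
Given $(\mathcal F_k,\tilde\beta)$, the state $\tau$ has law $\tilde\beta$.
By the deletion property, $V=\tilde\beta_\tau\sim\Be(1-\sigma,\gamma+(k+1)\sigma)$.
The new normalized tail $\tilde\beta'$ is $\PD(\sigma,\gamma+(k+1)\sigma)$, independently of $(\mathcal F_k,V)$.
The pairs $(\tilde\beta,\tau)$ and $(V,\tilde\beta')$ determine each other.

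Given $(\mathcal F_k,\tilde\beta,\tau)$, conjugacy changes the law of $\tilde\pi_J$ to $\DP(\alpha b\tilde\beta+\delta_\tau)$ and leaves the rest of (b) unchanged.
Put $\beta_\tau=Vb$ and $b'=(1-V)b$. By neutrality, the fractions
\[
\tilde\pi_j(\tau)\sim\Be\bigl(\alpha\beta_\tau+\ind(j=J),\ \alpha b'\bigr),\qquad j\in S\cup\{0\},
\]
are independent, and the entries of $\pi_\tau$ on $S\cup\{\tau\}$ have the law in line 10.
Independently of these variables, the normalized restrictions of all the revealed rows to $(S\cup\{\tau\})^c$ are iid $\DP(\alpha b'\tilde\beta')$.
This gives (b) at stage $k+1$.
The conditional law of the newly revealed variables involves $V$ but not $\tilde\beta'$.
Revealing them therefore leaves the law of $\tilde\beta'$ unchanged, which gives (a).

The revealed variables thus evolve exactly as in Algorithm~\ref{alg:new}. In particular, the procedure stops almost surely.
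When it stops, $\pi_j(S^c)\le\umin$ for all $j\in S\cup\{0\}$, so $S$ is closed.
Sampling \eqref{eq:path} over $S^n$ is then the same as sampling it over $\mathbb N^n$.
The names of the states do not matter, because line 13 relabels them. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

Note that $1/a=\sigma/(1-\sigma)$, and that $\Kmin\le\Knew$ by Proposition~\ref{prop:exact}.
Since $\delta$ is arbitrary, it suffices to prove each outer inequality with probability at least $1-\delta$.

\medskip\noindent
\emph{Upper bound.}
By \eqref{eq:good}, $k_*\le CH(1+\mu)^{1/a}$ with probability at least $1-\delta/2$.
By Lemma~\ref{lem:drift} and Markov's inequality, $\Knew\le12k_*/\delta$ with probability at least $1-\delta/2$.

\medskip\noindent
\emph{Lower bound.}
We work with the ideal array.
As $\Kmin\ge H$, we may assume $\mu\ge\mu_0$ for a large constant $\mu_0$.
Then $n$ is large too, because $\log n\ge\mu$.

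Given $\beta$, write $\pi_{jl}=g_{jl}/g_j$, where the $g_{jl}\sim\Ga(\nu_j(l))$ are independent and $g_j=\sum_lg_{jl}\sim\Ga(\omega_j)$.
For $j\notin[H]$ and $l>H$, draw an edge $j\to l$ if $g_{jl}>n^{-1/4}$.
The edges are independent given $\beta$.
A $\Ga(\epsilon)$ variable is at most $y$ with probability at most $y^\epsilon/\Gamma(1+\epsilon)\le(2y)^\epsilon$.
Since $\nu_j(l)\ge\alpha\beta_l$, for $n\ge256$ the edge $j\to l$ is absent with probability at most $e^{-\zeta\beta_l}$, where $\zeta=(\alpha/8)\log n$.

Choose $M\ge8$ with $\sum_{i\ge0}e^{-M2^i/8}\le\delta/4$, and $A$ with $\PP(B_A)\ge1-\delta/4$. Set
\[
k=\Bigl\lfloor H\Bigl(\frac{\alpha\mu}{16AM}\Bigr)^{1/a}\Bigr\rfloor,\qquad r_*=\frac{\delta k}{8aM}.
\]
For large $\mu_0$ we have $k\ge H$ and $r_*\ge1$.
By Lemma~\ref{lem:tail} and Markov's inequality, with probability at least $1-\delta/2$,
\[
\zeta b_k\ge2M\qquad\text{and}\qquad q_k\le\frac{4a}{\delta k}.
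\]
Fix such a $\beta$.
Take a fixed set of $r\le r_*$ rows outside $[H]$, and let $N$ count the states that receive an edge from it.
Then $N$ is a sum of independent Bernoulli variables.
Using $\zeta\ge2M/b_k$ and $1-e^{-y}\ge y-y^2/2$,
\[
\EE[N\mid\beta]\ge\sum_{l>k}\bigl(1-e^{-2Mr\beta_l/b_k}\bigr)\ge2Mr-2M^2r^2q_k\ge Mr.
\]
As $4r\le Mr/2$, the Chernoff bound gives
\begin{equation}\label{eq:expand}
\PP(N<4r\mid\beta)\le e^{-Mr/8}.
\end{equation}

We now examine rows in batches, with batch $0$ equal to $\{0\}$.
Batch $i$ has $2^i$ rows, and it \emph{succeeds} if it sends edges to at least $2^{i+2}$ states.
At that point $2^{i+1}-1$ rows have been examined.
After a success, at least $2^{i+1}$ of the states reached therefore have unexamined rows, and the smallest $2^{i+1}$ of them form the next batch.
We continue as long as the batches succeed and have size at most $r_*$.

Given $\beta$, the rows of a new batch are independent of those already examined, so \eqref{eq:expand} applies to each batch.
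All the batches succeed with probability at least $1-\delta/4$.
The last one then has more than $r_*/2$ rows, and it reaches at least $2r_*$ states.

At most $2r_*\le Cn(\log n)^{1/a}$ rows are examined.
Each has $\omega_j\le\alpha+\kappa+1$, so it has $g_j>n^{1/4}$ with conditional probability at most $C\exp(-n^{1/4}/2)$.
Also $\PP(\umin\ge n^{-1/2})\le e^{-\sqrt n}$.
For large $\mu_0$, these exceptional events have total probability at most $\delta/4$.
Outside them, every examined edge $j\to l$ has $\pi_{jl}>n^{-1/2}>\umin$.
By induction on the batches, every state reached then lies in every closed set.
Thus $\Kmin\ge2r_*\ge cH(1+\mu)^{1/a}$ with probability at least $1-\delta$. \qed

\end{document}
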